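\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\bD}{\bar{\mathcal{D}}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\bN}{\bar{\mathcal{N}}}
\allowdisplaybreaks

\title{Multi-Way Relay Networks: The Price of Separation and the Number of Decoding Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lossless exchange of correlated sources among $L$ nodes through a relay with an orthogonal uplink; all sources and channels are discrete and memoryless. Stand-alone source and channel codes are known to be optimal for two nodes. We prove that their worst-case bandwidth loss for $L$ nodes is exactly a factor of $L-1$, when each node may send a private message to every subset of nodes. We then let the two decoders at each node alternate for $t$ passes, exchanging only hard decisions on predetermined message bits. The worst-case loss falls to between $(L-1)^{1/t}$ and $2L^{1/t}-1$. It equals $1+1/t$ for three nodes, and it tends to $e^{1/\gamma}$ as $L$ grows with $t=\lceil\gamma\ln L\rceil$. Separation is therefore asymptotically optimal for any number of nodes if the passes are unlimited, and we determine to within a constant factor how many passes are needed. Finally, for three or more nodes and a source of full support, we show that one pass is optimal over every channel only if the nodes' data are independent.
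\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that $L$ nodes hold correlated data, and that each wants the data of all the others. Their only connection is a relay, which listens to them over an \emph{uplink} and answers over a broadcast \emph{downlink}. Wyner \emph{et al.}~\cite{WWW} solved the noiseless version of this problem. Timo \emph{et al.}~\cite{TLOJ} found the joint source-channel (JSC) limit for an orthogonal uplink and an arbitrary discrete memoryless (DM) downlink. As in Tuncel's work on broadcasting~\cite{Tuncel}, their decoders use the channel output and the side information together.

A designer would rather have a source code and a channel code that share nothing but message bits. It is proved in~\cite{TLOJ} that this costs nothing for two nodes. A three-node counterexample is also given, but it covers only codes in which each node sends one message to all the others. A node could instead send a different message to each subset of nodes. That architecture was left open, because its capacity region has dimension $L(2^{L-1}-1)$ and appears to be out of reach. Related work gives sufficient conditions on the source for separation to be optimal over particular channels~\cite{OLJK,OT}.

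We ask two questions. The first is how much separation can lose once all these private messages are available. The answer is exactly a factor of $L-1$ in bandwidth, and the capacity region is not needed to find it. The two-node theorem of~\cite{TLOJ} is the case $L=2$.

The second question is how much the two decoders must talk to each other to remove the loss. We keep the codes stand-alone, and we let the decoders take turns for $t$ passes. They may exchange only hard decisions, on bits whose positions are fixed in advance. This is a natural model for near-optimal component codes, whose extrinsic information is all or nothing~\cite{Peleg}. Block-Markov schemes of this kind are known for a single source~\cite{GE,GEGP13}. We know of no such scheme for the multi-way network, and of no lower bound on the number of passes in either setting. We prove that the worst-case loss is $L^{1/t}$, to within a factor of two. The lower bound covers all codes that respect the interface, whatever their complexity.

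\medskip
\emph{Paper Outline:}
\begin{itemize}
\item {\bf Section~\ref{Sec:Main}:} We define separation in $t$ passes and state the main theorem.
\item {\bf Section~\ref{Sec:One}:} We characterise the sources for which one pass is optimal over every channel, provided that no node starts with all of the data.
\item {\bf Section~\ref{Sec:Other}:} We extend the achievability result to multicast channels with independent inputs, and both bounds to Tuncel's broadcast problem.
\item {\bf Section~\ref{Sec:Practical}:} For binary-input symmetric downlinks, we build the relay's code from ordinary point-to-point codes.
\end{itemize}

\medskip
\emph{Notation:} We write $[L]=\{1,\ldots,L\}$ and ${\sim}k=[L]\setminus\{k\}$. Boldface denotes a block of symbols. For $\set{S}\subseteq[L]$ and a vector $r$, we put $W^{(\set{S})}=(W^{(l)}:l\in\set{S})$ and $r(\set{S})=\sum_{l\in\set{S}}r_l$. The $i$-th unit vector is $e_i$. Information is measured in bits.

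\section{Separate Source-Channel Coding}\label{Sec:Main}

\subsection{Setup}

The network is that of~\cite{TLOJ}, and all alphabets are finite. Node~$l$ observes the $l$-th component of $n$ i.i.d.\ copies of $(W^{(1)},\ldots,W^{(L)})$. It maps this block to $m$ inputs of its own uplink channel, which has capacity $C_l$. The $L$ uplink channels are DM and independent. The Relay maps their outputs to $m$ inputs $\bm{X}^{(0)}$ of a DM broadcast channel, and Node~$k$ receives $\bm{Y}^{(k)}$. Every node must recover every source block, with vanishing probability of error. Define
\begin{gather*}
g(\set{S})\triangleq H(W^{(\set{S})}|W^{(\set{S}^c)}),\qquad h_k\triangleq g({\sim}k),\\
I_k\triangleq I(X^{(0)};Y^{(k)}).
\end{gather*}
We assume that each uplink and each marginal of the downlink has positive capacity, and that $h_k>0$ for some $k$. By~\cite[Thm.~1]{TLOJ}, in its form for non-matched symbol rates, the infimum of the ratios $m/n$ achievable with JSC codes is
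\begin{equation}\label{Eqn:JSC}
\kappa^*=\inf\ \max\Big\{\max_{\set{S}}\frac{g(\set{S})}{C(\set{S})},\ \max_k\frac{h_k}{I_k}\Big\}.
\end{equation}
The infimum is over distributions of full support for $X^{(0)}$, and $\set{S}$ ranges over the nonempty strict subsets of $[L]$.

The source and channel codes will meet at the following interface. Node~$l$ owns a finite set $\set{A}_l$ of bit positions. These sets are disjoint, and their union is $\set{A}$. We write $M_{\set{G}}$ for the message bits at the positions $\set{G}\subseteq\set{A}$.

\begin{definition}
A \emph{$t$-pass interface} consists of $\set{A}_1,\ldots,\set{A}_L$ and, for each node $k$, a chain of subsets of $\set{A}$,
\begin{equation*}
\set{A}_k=\set{E}_{k,0}\subseteq\set{D}_{k,1}\subseteq\set{E}_{k,1}\subseteq\cdots\subseteq\set{E}_{k,t-1}\subseteq\set{D}_{k,t}.
\end{equation*}
\end{definition}

The positions that Node~$k$ obtains from the channel in pass $s$ are $\set{N}_{k,s}\triangleq\set{D}_{k,s}\setminus\set{E}_{k,s-1}$.

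\subsection{Channel Coding}

A \emph{channel code} of length $m$ has an encoder at Node~$l$ that acts on $M_{\set{A}_l}$, an arbitrary map at the Relay, and decoders
\begin{equation*}
\big(\bm{Y}^{(k)},M_{\set{E}_{k,s-1}}\big)\longmapsto\hat{M}_{\set{D}_{k,s}},\qquad k\in[L],\ s\in[t].
\end{equation*}
Its error probability is the probability that some decoder errs, when the bits are independent and uniform and each decoder is given the true values of its arguments. The source plays no part in this definition.

\subsection{Source Coding}

A \emph{source code} of length $n$ has an encoder $\bm{W}^{(l)}\mapsto M_{\set{A}_l}$ at Node~$l$, and decoders
\begin{align*}
\big(\bm{W}^{(k)},M_{\set{D}_{k,s}}\big)&\longmapsto\hat{M}_{\set{E}_{k,s}},\qquad 1\le s<t,\\
\big(\bm{W}^{(k)},M_{\set{D}_{k,t}}\big)&\longmapsto\big(\hat{\bm{W}}^{(1)},\ldots,\hat{\bm{W}}^{(L)}\big).
\end{align*}
Its error probability is the probability that some decoder errs when given the true values of its arguments. The channel plays no part in this definition.

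\begin{definition}\label{Def:Ach}
A ratio $\kappa$ is \emph{achievable in $t$ passes} if there is, for each $n$, a $t$-pass interface with a source code of length $n$ and a channel code of length $m\le\kappa n$, such that both error probabilities vanish as $n\to\infty$. The infimum of these ratios is $\kappa_t$.
\end{definition}

To connect the two codes, add a fixed binary offset to the bits on their way to the channel code, and subtract it on their way back. A uniformly random offset would make the channel code's bits independent and uniform, and the first decoder to fail always has correct arguments. Some fixed offset therefore gives a JSC code whose error probability is at most the sum of the two. In particular, $\kappa_t\ge\kappa^*$.

\subsection{Main Result}

The \emph{price of separation} is
\begin{equation*}
\Pi(L,t)\triangleq\sup\ \kappa_t/\kappa^*,
\end{equation*}
where the supremum is over all sources and channels with $L$ nodes. Fix $t$, put $q(x)\triangleq1+x+\cdots+x^{t-1}$, and define
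\begin{align}
\tau_1&\triangleq1,\qquad\tau_{K+1}\triangleq\tau_K+\frac{1}{q(\tau_K)},\label{Eqn:tau}\\
\sigma_K&\triangleq\min\Big\{1+\frac{K-1}{t},\ \min_{\lambda\ge1}\Big(\lambda+\frac{K}{q(\lambda)}\Big)\Big\}.\label{Eqn:sigma}
\end{align}

\begin{theorem}\label{Thm:Main}
For all $L\ge2$ and $t\ge1$,
\begin{equation}\label{Eqn:Main}
\tau_{L-1}\le\Pi(L,t)\le\sigma_{L-1}.
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] $\Pi(L,1)=L-1$;
\item[(ii)] $\Pi(3,t)=1+1/t$;
\item[(iii)] $(L-1)^{1/t}\le\Pi(L,t)\le2L^{1/t}-1$;
\item[(iv)] $\Pi(L,\lceil\gamma\ln L\rceil)\to e^{1/\gamma}$ as $L\to\infty$, for each $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We prove~\eqref{Eqn:Main} in Appendix~\ref{App:Main}. The rest follows from it. If $t=1$, then $q\equiv1$ and $\tau_K=\sigma_K=K$, which is (i). For (ii), we have $\tau_2=1+1/t\ge\sigma_2$.

The sequence $\tau_K$ increases, so for $K\ge2$
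\begin{equation*}
\tau_K-1=\sum_{j<K}\frac{1}{q(\tau_j)}\ge\frac{K-1}{q(\tau_K)}=(K-1)\frac{\tau_K-1}{\tau_K^t-1}.
\end{equation*}
Hence $\tau_K^t\ge K$, which is the lower bound in (iii). For the upper bound, take $\lambda=L^{1/t}$, so that $(L-1)/q(\lambda)=\lambda-1$.

In (iv), the lower bound comes from (iii). For any fixed $\lambda>e^{1/\gamma}$, we have $(L-1)/q(\lambda)\le L\lambda^{1-t}\to0$, and this gives the upper bound.
\end{IEEEproof}

\subsection{Remarks}

\emph{Private Messages:} When $t=1$, group the bits of each node according to the set of other nodes that decode them. This is the architecture with $L(2^{L-1}-1)$ private messages proposed in~\cite[Sec.~III-C]{TLOJ}, so (i) gives its exact worst-case loss. We do not determine its capacity region.

\medskip
\emph{A Separation Theorem for All $L$:} By (iii), $\kappa_t\to\kappa^*$ for every source and channel. The least $t$ that guarantees a loss of at most $1+\epsilon$ lies between
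\begin{equation*}
\frac{\ln(L-1)}{\ln(1+\epsilon)}\qquad\text{and}\qquad\Big\lceil\frac{\ln L}{\ln(1+\epsilon/2)}\Big\rceil.
\end{equation*}
It is therefore $\Theta(\epsilon^{-1}\log L)$ for $L\ge3$ and $\epsilon\le1$. Our codes need the extra bandwidth only on the downlink.

\medskip
\emph{Earlier Work:} The term \emph{price of separation} is from Ramamoorthy \emph{et al.}~\cite{RJCE}, who study wired networks. Tuncel~\cite{Tuncel} showed by example that one pass is suboptimal for broadcasting. Avestimehr \emph{et al.}~\cite{ACT} found a penalty linear in the number of nodes for a separated scheme in a lossy problem. G\"und\"uz and Erkip~\cite{GE} attain Tuncel's limit with separate decoders and backward decoding; with two receivers, $B$ source blocks take $B+1$ channel blocks. See also~\cite{GEGP13,Survey}.

Our construction is a multi-dimensional form of such chaining. Its two-dimensional case resembles the chaining of universal polar codes~\cite{HU}. The idea that one transmission can serve several receivers, each knowing what the others want, is that of coded caching~\cite{MAN}. The shifted index sets are those of asymptotic interference alignment~\cite{CJ}.

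\medskip
\emph{Scope:} The lower bound concerns hard decisions on predetermined bits. It does not apply to the soft sum-product decoder of~\cite[Sec.~IV]{TLOJ}. It is a worst-case bound, and the networks that we use to prove it have large alphabets and very unequal links. The exact value of $\Pi(L,t)$ remains open when $L\ge4$ and $t\ge2$.

\section{Separation in One Pass}\label{Sec:One}

Theorem~\ref{Thm:Main} leaves room for one pass to be optimal on all but a few awkward sources. The next theorem, proved in Appendix~\ref{App:One}, shows that the opposite is true.

\begin{theorem}\label{Thm:One}
Fix a source with $h_k>0$ for every $k$. Then $\kappa_1=\kappa^*$ for every orthogonal uplink and every downlink if and only if, for each $k$, the variables $W^{(l)}$, $l\ne k$, are mutually independent given $W^{(k)}$.
\end{theorem}

The condition is empty when $L=2$, which explains the two-node theorem. Now let $L\ge3$, and suppose that the source has full support. For distinct $j,k,l$, the condition gives
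\begin{equation*}
p(w^{(l)}|w^{({\sim}l)})=p(w^{(l)}|w^{(j)})=p(w^{(l)}|w^{(k)}).
\end{equation*}
Every pair $(w^{(j)},w^{(k)})$ occurs, so this probability depends on neither symbol, and the $L$ sources are independent. Thus \emph{every} dependent source of full support defeats one-pass separation on some channel, even with all private messages.

\section{Other Multicast Networks}\label{Sec:Other}

The construction uses little that is special to the relay. Consider a DM channel with $L$ senders and $K$ receivers. Sender~$l$ observes $W^{(l)}$. Receiver~$k$ observes side information $V^{(k)}$ and wants every source. Define $\kappa_t$ as before, with $\set{E}_{k,0}=\emptyset$ and with $\bm{V}^{(k)}$ at the source decoder. The next theorem is proved in Appendix~\ref{App:Other}.

\begin{theorem}\label{Thm:Other}
(a) Suppose that some independent inputs $X^{(1)},\ldots,X^{(L)}$ satisfy
\begin{equation}\label{Eqn:MAC}
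H(W^{(\set{S})}|W^{(\set{S}^c)},V^{(k)})<\kappa\,I(X^{(\set{S})};Y^{(k)}|X^{(\set{S}^c)})
\end{equation}
for all $k$ and all nonempty $\set{S}\subseteq[L]$. Then $\kappa_t\le\sigma_K\kappa$.

(b) Let $L=1$, and let each receiver's channel have positive capacity. The worst-case ratio of $\kappa_t$ to the JSC limit lies between $\tau_K$ and $\sigma_K$.
\end{theorem}

Conditions of the form~\eqref{Eqn:MAC} are normally attained by joint decoding, and they are described as \emph{operational} separation~\cite{Tuncel,GEGP09}. Part (a) attains them, as $t\to\infty$, with stand-alone codes. Part (b) gives the price $K$ for one pass, and the price $1+1/t$ for two receivers. The overhead of backward decoding over two receivers is therefore, in the worst case, the least possible for its number of passes.

\section{Practical Codes}\label{Sec:Practical}

The downlink code in~\cite[Sec.~IV]{TLOJ} is a multi-edge low-density parity-check code, optimised for both nodes at once. With several passes, no joint optimisation is needed. Suppose that each marginal of the downlink is a binary-input symmetric channel, so that the uniform input maximises every $I_k$.

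Cut the source block into equal segments, indexed by the vectors $u$ of $L$ nonnegative integers with sum $t-1$. Let $B_{k,u}$ be the Slepian-Wolf bits that Node~$k$ needs for segment~$u$, chosen as in Appendix~\ref{App:Main}. Let $c_k$ be the encoder of any point-to-point code for the channel to Node~$k$, with all $L$ codes of the same length. For each vector $v$ of nonnegative integers with sum $t$, the Relay sends one slot,
\begin{equation*}
\bm{x}_v=\bigoplus_{k:\,v_k\ge1}c_k\big(B_{k,v-e_k}\big).
\end{equation*}
Node~$k$ works through the segments in decreasing order of $u_k$. When it reaches slot $v$, it has already recovered every segment $v-e_j$ with $j\ne k$ that appears there. It recomputes their codewords, removes them by the symmetry of its channel, and runs the ordinary decoder of $c_k$. There are $1+(L-1)/t$ slots per segment.

\begin{example}
Let $L=3$ and $t=2$, and call the segments $a=e_1$, $b=e_2$ and $c=e_3$. Writing $[k,u]$ for $c_k(B_{k,u})$, the six slots are
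\begin{gather*}
[1,a],\qquad[2,b],\qquad[3,c],\\
[1,b]\oplus[2,a],\qquad[1,c]\oplus[3,a],\qquad[2,c]\oplus[3,b].
\end{gather*}
In its first pass, Node~1 recovers segment $a$. It can then compute $[2,a]$ and $[3,a]$, and it recovers $b$ and $c$ in its second pass. The other nodes do likewise.
\end{example}

The number of segments grows quickly with $L$ and $t$, and we make no claim about performance at short blocklengths.

\appendices

\section{Proof of Theorem~\ref{Thm:Main}}\label{App:Main}

\subsection{Proof of Theorem~\ref{Thm:Main} (Achievability)}

\subsubsection{Proof Outline}

We give each node a vector of Slepian-Wolf rates that wastes nothing for that node. Two nodes can always share a vector, which leaves $K=L-1$ groups. We then cut the source into segments and the downlink into slots. A slot serves several groups, and each group knows the bits meant for the others by the time that it decodes the slot.

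\subsubsection{Preliminaries}

Fix $\kappa>\kappa_0>\kappa^*$. By~\eqref{Eqn:JSC}, we have $g(\set{S})\le\kappa_0C(\set{S})$ for every strict subset $\set{S}$. There is also an input distribution with $I_k>0$ and $h_k\le\kappa_0I_k$ for all $k$.

Say that $r\in\mathbb{R}^L$ \emph{fits} Node~$k$ if $0\le r\le\kappa_0C$ and
\begin{equation*}
r(\set{S})\ge g(\set{S})\ \text{ for all }\set{S}\subseteq{\sim}k,\qquad r({\sim}k)=h_k.
\end{equation*}

\begin{lemma}\label{Lem:Fit}
Every node is fitted by some vector, and some vector fits two distinct nodes.
\end{lemma}

\begin{IEEEproof}
Call $\set{S}$ \emph{tight} if $r(\set{S})=g(\set{S})$. The function $g$ is nonnegative and supermodular. Hence the union of two tight sets is tight, provided that $r\ge g$ on their union and on their intersection.

For the first claim, minimise $r({\sim}k)$ subject to $0\le r\le\kappa_0C$ and $r(\set{S})\ge g(\set{S})$ for $\set{S}\subseteq{\sim}k$. Each $l\ne k$ lies in a tight subset of ${\sim}k$. Indeed, if $r_l=0$ then $\{l\}$ is tight, and if $r_l>0$ then $r_l$ could otherwise be reduced. The union of these sets is ${\sim}k$, so $r$ fits Node~$k$.

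For the second claim, call a pair $(\set{P},r)$ \emph{good} if $|\set{P}|\ge2$, $0\le r\le\kappa_0C$, the set $\set{P}^c$ is tight, and
\begin{equation*}
r(\set{S})\ge g(\set{S})\quad\text{whenever }\set{S}\not\supseteq\set{P}.
\end{equation*}
The pair $([L],\kappa_0C)$ is good. Choose a good pair with $|\set{P}|$ smallest and, for this $\set{P}$, with $r(\set{P})$ smallest.

Let $l\in\set{P}$. As above, $l$ lies in a tight set $\set{S}\not\supseteq\set{P}$, and then $\set{S}\cup\set{P}^c$ is tight. Its complement $\set{P}'=\set{P}\setminus\set{S}$ is nonempty and excludes $l$. If $|\set{P}'|\ge2$, then $(\set{P}',r)$ would be a good pair with a smaller set. So $\set{P}'=\{j\}$, and $r$ fits Node~$j$. Repeating the argument with $l=j$ gives a second node that $r$ fits.
\end{IEEEproof}

Let $\alpha$ be a probability distribution on $\{0,\ldots,t-1\}^K$, extended by zero to $\mathbb{Z}^K$. Put
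\begin{equation*}
\beta(v)\triangleq\max_{i\in[K]}\alpha(v-e_i),\qquad\|\beta\|\triangleq\sum_v\beta(v).
\end{equation*}
Clearly $\|\beta\|\ge1$.

\begin{lemma}\label{Lem:Weights}
There is a distribution $\alpha$ with $\|\beta\|\le\sigma_K$.
\end{lemma}

\begin{IEEEproof}
First let $\alpha$ be uniform on the nonnegative vectors with sum $t-1$. Then $\beta$ takes the same constant value on the nonnegative vectors with sum $t$, and it vanishes elsewhere. Thus
\begin{equation*}
\|\beta\|=\binom{t+K-1}{K-1}\Big/\binom{t+K-2}{K-1}=1+\frac{K-1}{t}.
\end{equation*}

Next fix $\lambda\ge1$, and let
\begin{equation*}
\alpha(u)=\prod_{i=1}^K\frac{\lambda^{t-1-u_i}}{q(\lambda)}
\end{equation*}
on the cube $\{0,\ldots,t-1\}^K$. For $v$ in the cube, $\beta(v)\le\lambda\alpha(v)$, so these terms contribute at most $\lambda$. Any other $v$ with $\beta(v)>0$ has exactly one coordinate $v_i=t$, and then $\beta(v)=\alpha(v-e_i)$. For each $i$, such terms sum to $1/q(\lambda)$. Hence $\|\beta\|\le\lambda+K/q(\lambda)$.
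\end{IEEEproof}

Suppose now that the nodes are partitioned into $K$ groups, and that $r^{(i)}$ fits every node of group $i$. We will show that
\begin{equation}\label{Eqn:Groups}
\kappa_t\le\sigma_K\kappa.
\end{equation}
Lemma~\ref{Lem:Fit} provides such a partition with $K=L-1$, so the upper bound in~\eqref{Eqn:Main} follows on letting $\kappa\downarrow\kappa^*$.

Take $\alpha$ from Lemma~\ref{Lem:Weights}, and choose $\delta>0$ so small that
\begin{equation}\label{Eqn:delta}
\kappa_0C_l+\delta<\kappa C_l,\qquad h_k+L\delta<\kappa I_k
\end{equation}
for all $l$ and $k$. We ignore integer rounding. It changes each of a fixed number of lengths by $O(1)$.

\subsubsection{Source Code Construction}

Cut the source block into \emph{segments} of length $n\alpha(u)$, one for each $u$ with $\alpha(u)>0$. For each segment $u$, Node~$l$ assigns to every possible sequence an independent, uniformly random string of
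\begin{equation*}
n\alpha(u)\big(\max_i r^{(i)}_l+\delta\big)
\end{equation*}
bits. The strings of the observed segments form $M_{\set{A}_l}$.

The \emph{bundle} $\set{B}_{i,u}$ consists of the first $n\alpha(u)(r^{(i)}_l+\delta)$ positions of Node~$l$'s string for segment $u$, for all $l$. If Node~$k$ is in group $i$, then it owns all but at most $n\alpha(u)(h_k+L\delta)$ positions of this bundle.

\subsubsection{Uplink and Downlink Code}

Put $m=\kappa n\|\beta\|\ge\kappa n$. Each node sends all of its bits to the Relay with a point-to-point code, which is possible by~\eqref{Eqn:delta}.

Cut the downlink block into \emph{slots} of length $\kappa n\beta(v)$. Slot $v$ carries the bundle $\set{B}_{i,v-e_i}$ for every $i$ such that $v-e_i$ is a segment. For each value of the bits carried by a slot, draw an independent codeword with i.i.d.\ symbols from the chosen input distribution. The Relay sends the codewords selected by the bits that it has decoded.

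\subsubsection{Decoding}

Let Node~$k$ be in group $i$. In pass $s$, it treats the segments $u$ with $u_i=t-s$. Formally, $\set{D}_{k,s}$ is the union of $\set{E}_{k,s-1}$ and the bundles $\set{B}_{i,u}$ with $u_i=t-s$. The set $\set{E}_{k,s}$ consists of $\set{A}_k$ and all positions, of all nodes, that belong to segments with $u_i\ge t-s$.

The bundle $\set{B}_{i,u}$ is in slot $u+e_i$. Any other bundle in that slot belongs to a segment $u+e_i-e_j$ with $j\ne i$. The $i$-th coordinate of this segment is $t-s+1$, so the bundle lies in $\set{E}_{k,s-1}$. (If $s=1$, there is no such segment.) The channel decoder looks for the unique codeword that agrees with its known bits and is jointly typical with the output of the slot.

The source decoder recovers segment $u$ of every source from $M_{\set{B}_{i,u}}$ and its own data, by Slepian-Wolf decoding. It then recomputes all of the strings for that segment.

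\subsubsection{Error Analysis}

The channel decoder has at most $2^{n\alpha(u)(h_k+L\delta)}$ candidates, and the slot has length at least $\kappa n\alpha(u)$. By~\eqref{Eqn:delta} and the packing lemma~\cite[Ch.~3]{EK}, its error probability vanishes.

A prefix of a random string is a random bin index, and
\begin{equation*}
r^{(i)}(\set{S})+\delta|\set{S}|>H(W^{(\set{S})}|W^{(\set{S}^c)})
\end{equation*}
for every nonempty $\set{S}\subseteq{\sim}k$. These are the Slepian-Wolf conditions for a decoder that knows $W^{(k)}$~\cite[Ch.~10]{EK}, so the source decoder's error probability also vanishes.

The numbers of nodes and segments do not depend on $n$. The union bound therefore gives a deterministic source code and a deterministic channel code with vanishing error probabilities. This proves~\eqref{Eqn:Groups}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{Thm:Main} (Converse)}

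\subsubsection{Preliminaries}

Consider any sequence of codes with $m=O(n)$ and vanishing error probabilities. The first lemma concerns the channel code, so its bits are independent and uniform.

\begin{lemma}\label{Lem:Fano}
For all $k$, $s$ and $\set{G}\subseteq\set{A}$,
\begin{equation}\label{Eqn:Fano}
|\set{N}_{k,s}\setminus\set{G}|\le I\big(M_{\set{D}_{k,s}};\bm{Y}^{(k)}\big|M_{\set{G}\cup\set{E}_{k,s-1}}\big)+o(n),
\end{equation}
where the last term does not depend on $\set{G}$. Moreover,
\begin{equation}\label{Eqn:Up}
|\set{N}_{k,s}\cap\set{A}_l|\le mC_l+o(n)\quad\text{for all }l.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\nu$ be the left side of~\eqref{Eqn:Fano}, $J$ the mutual information, and $\epsilon_n$ the error probability. Fano's inequality gives $\nu\le J+1+\epsilon_n\nu$. Since $J=O(m)$, we have $\epsilon_n\nu=o(n)$.

For~\eqref{Eqn:Up}, take $\set{G}=\set{A}\setminus\set{A}_l$. The unknown bits then affect $\bm{Y}^{(k)}$ only through the $l$-th uplink, so $J\le mC_l$.
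\end{IEEEproof}

The second lemma is the familiar monotonicity of extrinsic information under erasures~\cite{AKB}.

\begin{lemma}\label{Lem:Erasure}
Let $\bm{Z}=(Z_1,\ldots,Z_N)$ and $Q$ be discrete. Let $\set{T}\subseteq[N]$ contain each index with probability $p$, independently of everything else. Put
\begin{equation*}
a(p)\triangleq H(Z_{\set{T}}|Q,\set{T}),\qquad\tilde{a}(p)\triangleq H(\bm{Z}|Z_{\set{T}^c},Q,\set{T}).
\end{equation*}
Then $a(p)$ is nondecreasing, $a(p)/p$ is nonincreasing, and $\tilde{a}(p)/p$ is nondecreasing.
\end{lemma}

\begin{IEEEproof}
Differentiating with respect to each inclusion probability gives
\begin{equation*}
a'(p)=\sum_iH(Z_i|Z_{\set{T}\setminus\{i\}},Q,\set{T}).
\end{equation*}
This is nonnegative, and it is nonincreasing in $p$ because conditioning reduces entropy. So $a$ is concave with $a(0)=0$. It follows that $\tilde{a}(p)=a(1)-a(1-p)$ is convex with $\tilde{a}(0)=0$.
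\end{IEEEproof}

An \emph{erasure downlink} has the input alphabet $\{0,1\}^d$. Node~$k$ receives each input with probability $p_k$, and it sees an erasure otherwise. Let $\set{T}_k$ be its set of unerased times, and define
\begin{equation*}
\Phi_k(\set{G})\triangleq H\big(X^{(0)}_{\set{T}_k}\big|M_{\set{G}},\set{T}_k\big).
\end{equation*}
This function is nonincreasing in $\set{G}$, and $0\le\Phi_k\le mp_kd$. The mutual information in~\eqref{Eqn:Fano} equals
\begin{equation*}
\Phi_k(\set{G}\cup\set{E}_{k,s-1})-\Phi_k(\set{G}\cup\set{D}_{k,s}).
\end{equation*}
Summing over the passes, and using $\set{D}_{k,j}\subseteq\set{E}_{k,j}$, we obtain
\begin{equation}\label{Eqn:Sum}
\sum_{j\le s}|\set{N}_{k,j}\setminus\set{G}|\le\Phi_k(\set{G})-\Phi_k(\set{G}\cup\set{D}_{k,s})+o(n).
\end{equation}

\subsubsection{The Network}

Let $K=L-1$. Fix $0<\theta<1$ and a positive integer $d$, and put $p_k=\theta^{K+1-k}$ for $k\in[K]$.
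\begin{itemize}
\item The source of Node~$L$ is $U$, which is uniform on $\{0,1\}^d$. For $k\in[K]$, $W^{(k)}$ is $U$ erased with probability $p_k$, independently for each $k$.
\item The downlink is an erasure downlink, with these $p_k$ and with $p_L=1$.
\item The uplinks are noiseless, with $C_k=1$ for $k\in[K]$ and $C_L=d+K$.
\end{itemize}
Thus a node with a poorer channel has better side information. Given $U$, each $W^{(k)}$ is determined by one bit. Hence $g(\set{S})\le C(\set{S})$ for all $\set{S}$, $h_L\le K$, and $h_k\le p_kd+K$ for $k\in[K]$. The uniform input has $I_k=p_kd$, so
\begin{equation}\label{Eqn:kstar}
\kappa^*\le1+\frac{K}{p_1d}.
\end{equation}

Suppose that $\kappa$ is achievable in $t$ passes. Since $\tau_K\le K$, we may assume that $\kappa\le L$. We write $x\gtrsim y$ to mean
\begin{equation*}
x\ge y-\Gamma\Big(\theta+\frac{1}{p_1d}\Big)-o(1),
\end{equation*}
where $\Gamma$ depends only on $L$ and $t$, and $o(1)$ vanishes as $n\to\infty$, uniformly in the set $\set{G}$ below.

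A bar denotes intersection with $\set{A}_L$; for example, $\bD_{k,s}=\set{D}_{k,s}\cap\set{A}_L$. Put $\bD_{k,0}=\bE_{k,0}=\emptyset$. For $k\in[K]$ and $\set{G}\subseteq\set{A}_L$, define
\begin{align*}
\varphi_k(\set{G})&\triangleq\frac{\Phi_k(\set{G}\cup\set{A}_1\cup\cdots\cup\set{A}_K)}{np_kd},\\
\psi_k(\set{G})&\triangleq\frac{H(\bm{U}|\bm{W}^{(k)},M_{\set{G}})}{np_kd}.
\end{align*}
The first function is computed from the channel code, with uniform bits. It measures the downlink time that is still unused when $M_{\set{G}}$ is known. The second is computed from the source code, so there $M_{\set{G}}$ is a function of $\bm{U}$. It measures the time that Node~$k$ still needs. We have $\varphi_1(\emptyset)\le\kappa$ and $\psi_1(\emptyset)=1$. Lemma~\ref{Lem:Erasure} gives, for $k<K$,
\begin{equation}\label{Eqn:Mono}
\varphi_k(\set{G})\ge\varphi_{k+1}(\set{G}),\qquad\psi_k(\set{G})\le\psi_{k+1}(\set{G}).
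\end{equation}

\subsubsection{What One Pass Can Do}

A bit reduces an entropy by at most one, so
\begin{equation}\label{Eqn:Bits}
\psi_k(\set{G})-\psi_k(\set{G}\cup\set{G}')\le\frac{|\set{G}'\setminus\set{G}|}{np_kd}.
\end{equation}
The bits supplied by a source decoder tell its own node almost nothing new:
\begin{align}
\psi_k(\set{G}\cup\bE_{k,s})&\gtrsim\psi_k(\set{G}\cup\bD_{k,s}),\quad0\le s<t,\label{Eqn:Free}\\
0&\gtrsim\psi_k(\set{G}\cup\bD_{k,t}).\label{Eqn:End}
\end{align}

To prove these, let $\set{F}=\bigcup_s\set{N}_{k,s}\setminus\set{A}_L$. By~\eqref{Eqn:Up}, $|\set{F}|\le tKm+o(n)$. Given $\bm{W}^{(k)}$, $M_{\set{F}}$ and $M_{\bD_{k,s}}$, we can run the first $s$ source decoders of Node~$k$ in turn. With vanishing error probability, they return $M_{\bE_{k,s}}$ if $s<t$, and $\bm{U}$ if $s=t$. Both are functions of $\bm{U}$, so they take at most $2^{nd}$ values. By Fano's inequality, their entropy given $(\bm{W}^{(k)},M_{\bD_{k,s}})$ is at most $|\set{F}|+o(n)$. Dividing by $np_kd$ gives~\eqref{Eqn:Free} and~\eqref{Eqn:End}.

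We draw two conclusions. First, apply~\eqref{Eqn:Free} and~\eqref{Eqn:Bits} alternately along the chain of Node~$k$. This gives
\begin{equation*}
\sum_{j\le s}\frac{|\bN_{k,j}\setminus\set{G}|}{np_kd}\gtrsim\psi_k(\set{G})-\psi_k(\set{G}\cup\bD_{k,s}).
\end{equation*}
Combine it with~\eqref{Eqn:Sum}, applied to the set $\set{G}\cup\set{A}_1\cup\cdots\cup\set{A}_K$, to get
\begin{multline}\label{Eqn:Time}
\varphi_k(\set{G})-\varphi_k(\set{G}\cup\bD_{k,s})\\
\gtrsim\psi_k(\set{G})-\psi_k(\set{G}\cup\bD_{k,s}).
\end{multline}

Second, \eqref{Eqn:Sum} shows that
\begin{equation*}
|\bN_{k,s}|\le mp_kd+o(n)\le\kappa\theta\,np_{k+1}d+o(n)
\end{equation*}
for $k<K$. These bits are too few to matter to Node~$k+1$. Using~\eqref{Eqn:Bits}, \eqref{Eqn:Mono} and~\eqref{Eqn:Free} in that order, we obtain
\begin{align}
\psi_{k+1}(\set{G}\cup\bD_{k,s})&\gtrsim\psi_{k+1}(\set{G}\cup\bE_{k,s-1})\notag\\
&\ge\psi_k(\set{G}\cup\bE_{k,s-1})\notag\\
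&\gtrsim\psi_k(\set{G}\cup\bD_{k,s-1}).\label{Eqn:Lag}
\end{align}
Inequality~\eqref{Eqn:Time} charges Node~$k$ for $s$ passes of downlink time. Inequality~\eqref{Eqn:Lag} says that the next node gains from only $s-1$ of them. This lag of one pass is the source of the loss.

\subsubsection{The Induction}

We claim that
\begin{equation}\label{Eqn:Claim}
\varphi_k(\set{G})\gtrsim\tau_{K+1-k}\,\psi_k(\set{G})\quad\text{for all }\set{G}\subseteq\set{A}_L.
\end{equation}
For $k=K$, this follows from~\eqref{Eqn:Time} with $s=t$, from~\eqref{Eqn:End}, and from $\varphi_K\ge0$.

Assume~\eqref{Eqn:Claim} for $k+1$, and put $\tau=\tau_{K-k}$. Fix $\set{G}$, and let $F_s=\psi_k(\set{G}\cup\bD_{k,s})$, so that $F_0=\psi_k(\set{G})$. For each $s\in[t]$,
\begin{align*}
\varphi_k(\set{G})&\stackrel{\text{(a)}}{\gtrsim}F_0-F_s+\varphi_{k+1}(\set{G}\cup\bD_{k,s})\\
&\stackrel{\text{(b)}}{\gtrsim}F_0-F_s+\tau\,\psi_{k+1}(\set{G}\cup\bD_{k,s})\\
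&\stackrel{\text{(c)}}{\gtrsim}F_0-F_s+\tau F_{s-1},
\end{align*}
where (a) uses~\eqref{Eqn:Time} and~\eqref{Eqn:Mono}, (b) is the induction hypothesis, and (c) is~\eqref{Eqn:Lag}.

Multiply by $\tau^{t-s}$ and sum over $s$. The last two terms telescope, leaving
\begin{equation*}
q(\tau)\varphi_k(\set{G})\gtrsim\big(q(\tau)+\tau^t\big)F_0-F_t.
\end{equation*}
Now $q(\tau)+\tau^t=\tau q(\tau)+1$, and $0\gtrsim F_t$ by~\eqref{Eqn:End}. Hence
\begin{equation*}
\varphi_k(\set{G})\gtrsim\Big(\tau+\frac{1}{q(\tau)}\Big)F_0,
\end{equation*}
which is~\eqref{Eqn:Claim} for $k$.

Taking $k=1$ and $\set{G}=\emptyset$, and letting $n\to\infty$, gives
\begin{equation*}
\kappa_t\ge\tau_K-\Gamma\Big(\theta+\frac{1}{p_1d}\Big).
\end{equation*}
Let $d\to\infty$ and then $\theta\to0$. In view of~\eqref{Eqn:kstar}, this proves that $\Pi(L,t)\ge\tau_{L-1}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm:One}}\label{App:One}

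Put $b_l\triangleq g(\{l\})$. The chain rule gives $h_k\ge b({\sim}k)$. If equality holds, then expanding with $l$ first shows that
\begin{equation*}
H(W^{(l)}|W^{(k)})=H(W^{(l)}|W^{({\sim}l)})\quad\text{for each }l\ne k.
\end{equation*}
The other sources are then mutually independent given $W^{(k)}$. Conversely, this independence gives $g(\set{S})=b(\set{S})$ for all $\set{S}\subseteq{\sim}k$.

\subsection{Sufficiency}

Under the condition of the theorem, $b$ fits every node. Apply~\eqref{Eqn:Groups} with $K=1$ and $t=1$. Since $\sigma_1=1$, we get $\kappa_1=\kappa^*$.

\subsection{Necessity}

Suppose that the condition fails, so that $b({\sim}k)<h_k$ for some $k$. The $L$ linear equations
\begin{equation}\label{Eqn:Balance}
r({\sim}k)=h_k,\qquad k\in[L],
\end{equation}
have a unique solution $r^*$, and $r^*_l>b_l$ for some $l$. Choose uplinks with $b_l<C_l<r^*_l$, and with $C_j>H(W^{(1)},\ldots,W^{(L)})$ for $j\ne l$. Choose an erasure downlink with $d>\max_kh_k$ and $p_k=h_k/d$. Then $\kappa^*=1$.

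Assume that $\kappa_1=1$. There is then a sequence of one-pass codes with $m\le n+o(n)$ and vanishing error probabilities. We omit the index $s=1$.

Fano's inequality for the source code gives $|\set{N}_k|\ge nh_k-o(n)$. Inequality~\eqref{Eqn:Sum}, with $\set{G}=\emptyset$, gives
\begin{equation*}
|\set{N}_k|\le nh_k-\Phi_k(\set{D}_k)+o(n).
\end{equation*}
Therefore $|\set{N}_k|=nh_k+o(n)$ and $\Phi_k(\set{D}_k)=o(n)$. Since $p_k>0$, Lemma~\ref{Lem:Erasure} shows that, for every $j$,
\begin{equation*}
\Phi_j(\set{D}_k)\le\max\{1,p_j/p_k\}\,\Phi_k(\set{D}_k)=o(n).
\end{equation*}
Now apply~\eqref{Eqn:Sum} to Node~$j$, with $\set{G}=\set{D}_k$. It gives $|\set{N}_j\setminus\set{D}_k|=o(n)$. In other words, the private messages have vanishing rate.

Let $\set{N}=\bigcup_j\set{N}_j$ and $r_j=|\set{N}\cap\set{A}_j|/n$. We have shown that $\set{N}\setminus\set{A}_k$ differs from $\set{N}_k$ in $o(n)$ positions. So $r({\sim}k)\to h_k$ for every $k$, and $r\to r^*$ by~\eqref{Eqn:Balance}. But for any $k\ne l$, \eqref{Eqn:Up} gives
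\begin{equation*}
nr_l\le|\set{N}_k\cap\set{A}_l|+o(n)\le nC_l+o(n).
\end{equation*}
This contradicts $C_l<r^*_l$, so $\kappa_1>\kappa^*$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm:Other}}\label{App:Other}

We use Frank's sandwich theorem~\cite{Frank}. It states that if $g'$ is supermodular, $f'$ is submodular, both vanish on $\emptyset$, and $g'\le f'$, then some vector $r$ satisfies $g'(\set{S})\le r(\set{S})\le f'(\set{S})$ for all $\set{S}$. The corresponding single-receiver argument is due to Han~\cite{Han}.

(a) Write $g_k(\set{S})$ and $f_k(\set{S})$ for the left and right sides of~\eqref{Eqn:MAC}. The function $g_k$ is supermodular. The function $f_k$ is submodular because the inputs are independent. For small $\delta>0$, the sandwich theorem gives vectors $r^{(k)}$ with
\begin{equation*}
g_k(\set{S})\le r^{(k)}(\set{S})\le f_k(\set{S})-2\delta|\set{S}|\quad\text{for all }\set{S}.
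\end{equation*}
Make each receiver a group of its own, and form the segments, bundles and slots as in Appendix~\ref{App:Main}. In each slot, Sender~$l$ transmits an i.i.d.\ random codeword, indexed by those of its own bits that the slot carries.

When Receiver~$k$ decodes a slot, it knows every other bundle in that slot. It therefore faces a multiple-access channel with independent random codebooks and with rates at most $(r^{(k)}_l+\delta)/\kappa$. For each nonempty $\set{S}$, these rates sum to less than $f_k(\set{S})/\kappa$, so decoding succeeds~\cite[Ch.~4]{EK}. The source decoder succeeds because $r^{(k)}(\set{S})+\delta|\set{S}|>g_k(\set{S})$. Hence $\kappa_t\le\sigma_K\kappa$.

(b) For one sender, the JSC limit is the infimum of the ratios that satisfy~\eqref{Eqn:MAC}~\cite[Thm.~6]{Tuncel}. So (a) gives the upper bound.

For the lower bound, let the sender hold $U$. Give Receiver~$k$ the side information $W^{(k)}$ and the erasure channel from the converse in Appendix~\ref{App:Main}. The JSC limit is one. That converse uses only the recovery of $\bm{U}$ by Nodes $1,\ldots,K$. It applies unchanged, with $\set{A}_1,\ldots,\set{A}_K$ empty and with $\set{A}_L$ replaced by the sender's positions. \hfill$\blacksquare$

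\end{document}
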